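# Optimization Oracles Do Not Suffice for Differentially Private Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Without privacy, one call to an optimization oracle learns any finite class. Neel, Roth and Wu (2019) asked whether every privately learnable class has an oracle-efficient private learner, and conjectured that the answer is no. We prove the conjecture. In the black-box model, an $(\varepsilon,\delta)$-private learner with $n$ examples and error $\alpha$ needs $\Omega(N/(1+\varepsilon\alpha n))$ oracle calls for a class of $N$ hypotheses. The bound is unconditional, applies to improper learners on realizable data, and holds at Littlestone dimension two. A purely private algorithm matches it up to a factor $\log N$. If the oracle breaks ties by a fixed order, Littlestone classes become learnable at a cost independent of $N$, but the sample size must then be exponential in the dimension. Finally, we remove the black-box restriction. One-way functions yield an explicit class on which exact optimization takes polynomial time, while private risk minimization and private synthetic data generation do not. Obfuscation extends the explicit separation to improper learning.

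## 1 Introduction

Empirical risk minimization is hard in the worst case, yet practical solvers often handle it well. Learning theory models this by granting access to an optimization oracle. An algorithm is *oracle-efficient* if it runs in polynomial time given that oracle. For ordinary learning from realizable data, $O(\log N/\alpha)$ examples and one call suffice to reach error $\alpha$ on a class of $N$ hypotheses.

Differential privacy (DP) changes the statistics only slightly. The exponential mechanism needs $O(\log N/(\varepsilon\alpha))$ examples (McSherry and Talwar, 2007; Kasiviswanathan et al., 2011), but it examines every hypothesis. Neel, Roth and Wu (2019) showed that an oracle can replace this enumeration when the class has a small *separator set*, a known set of points that distinguishes every pair of hypotheses. Their main open question concerned all other classes:

> "Can every learning and synthetic data generation problem that is solvable subject to differential privacy be solved with an oracle-efficient (robustly) differentially private algorithm, with only a polynomial blow-up in sample complexity?"

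Here *robustly* means that privacy survives errors of the oracle. They conjectured a negative answer. They proved it for perturbed empirical risk minimizers, by converting these into online learners and applying the lower bound of Hazan and Koren (2016). An efficient conversion for all private learners would have completed the proof, but Bun (2020) showed that none exists, assuming one-way functions.

We argue directly. An exact oracle can answer every call with a hypothesis that is tied to one of the submitted points. A learner then finds accurate hypotheses easily, but releasing any of them exposes a training record. It must either find a good hypothesis by blind search or collect so much data that many records lead to the same answer. We determine the trade-off between these two options.

### 1.1 Our Contributions

- **A tight trade-off between samples and calls.** Black-box private learning requires $\widetilde\Theta(N/(\varepsilon\alpha n))$ calls (Theorems 3 and 4). With polylogarithmically many examples, the oracle saves at most a polylogarithmic factor over enumeration. The lower bound does not assume robust privacy, and it lets the output predictor call the oracles too. The matching algorithm is proper and robustly private.

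- **The role of Littlestone dimension.** The lower bound holds at Littlestone dimension two, so the equivalence of online and private learnability fails in the oracle model. It is restored when the oracle breaks ties by a fixed order, at a necessarily exponential price (Theorem 5).

- **Explicit classes.** Assuming one-way functions, the conjecture holds in its original formulation, for both learning and synthetic data, against algorithms that may inspect the class. Under stronger assumptions it holds for improper learning as well (Theorem 6).

### 1.2 Related Work

**Oracle-efficient private and online learning.** Known private algorithms rely on separator sets or related structure (Neel et al., 2019; Vietri et al., 2020; Block and Shetty, 2025), or on public data (Block et al., 2024). Our black-box model follows Hazan and Koren (2016), who showed that online learning with an optimization oracle takes $\widetilde\Theta(\sqrt N)$ time. Without computational constraints, finite Littlestone dimension $d$ characterizes private learning (Alon et al., 2019; Bun, Livni and Moran, 2020), and the sample cost is nearly linear in $d$ (Moran and Yan, 2026). An arbitrary optimization oracle suffices for online learning with $2^{O(d)}$ mistakes (Assos et al., 2023; Kozachinskiy and Steifer, 2024). Theorem 4 shows that this result has no private counterpart.

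**Cryptographic hardness of privacy.** The closest work is that of Bun and Zhandry (2016). They separated efficient PAC learning from efficient private learning using order-revealing encryption, and used signatures for a separation in representation learning. Bun, Cohen and Desai (2024) extended the first separation to online learning. These papers concern the existence of an efficient non-private learner. Our question also requires exact optimization over the class on every weighted input.

Our chain instance is an idealized form of Bun and Zhandry's encrypted thresholds. Theorem 6(a) adapts their signature argument, which goes back to Dwork et al. (2009). Theorem 6(b) adapts their tracing argument, in the second-moment form of Kowalczyk et al. (2016), and certifies the order with the majority technique of Badrinarayanan et al. (2016). Theorems 3–5 use no cryptography.

### 1.3 Paper organization and notation

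Section 2 defines the model and Section 3 gives the algorithm. Section 4 states the main results, and Section 5 lists what remains open. Complete proofs appear in the Supplementary Materials. We write $[M]=\{1,\dots,M\}$. A tilde hides factors polylogarithmic in $N$, and $\mathrm{negl}$ denotes a quantity of size $k^{-\omega(1)}$ in a security parameter $k$.

## 2 Preliminaries

### 2.1 Learning with Optimization Oracles

Let $X$ be a finite domain and let $\mathcal H=\{h_0,\dots,h_{N-1}\}$ consist of distinct functions $X\to\{0,1\}$. The index $j$ is the *name* of $h_j$. For a distribution $P$ on labeled points and a possibly randomized predictor $f$, let $\mathrm{err}(f)=\Pr(f(x)\ne y)$. The distribution is *realizable* if some hypothesis has error zero. A learner is *$\alpha$-accurate* if, given $n$ independent examples from any realizable $P$, it returns a predictor of error at most $\alpha$ with probability at least $9/10$.

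We consider three oracles.

- $\mathsf{Val}(j;x_1,\dots,x_r)$ returns $h_j(x_1),\dots,h_j(x_r)$.
- $\mathsf{Opt}((x_t,w_t)_{t\le r})$ returns a name $j$ minimizing $\sum_t w_th_j(x_t)$.
- $\mathsf{Dual}((j_t,w_t)_{t\le r})$ returns a point $x$ minimizing $\sum_t w_th_{j_t}(x)$.

Weights may have either sign. Since $\mathbf 1\{h(x)\ne y\}=y+(1-2y)h(x)$, the oracle $\mathsf{Opt}$ performs weighted empirical risk minimization. Neel et al. (2019) use $\mathsf{Opt}$ for learning and add $\mathsf{Dual}$ for synthetic data.

An *instance* is a class together with fixed functions that implement its oracles. We call $\mathsf{Opt}$ *ordered* if it always returns the first minimizer in some fixed total order on names. The learner need not know this order.

**Definition 1 (Black-box learner).** A black-box learner knows $N$ and $X$, has unlimited computation, and accesses the instance only through the oracles. Its output is a program that may also call the oracles. It is *proper* if it outputs a name.

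The learner has *cost* $T\ge1$ if, on all inputs, it and one run of its predictor together make at most $T$ calls. A $\mathsf{Dual}$ call with $r$ names counts as $r$ calls. We write $L\ge1$ for a bound on the total number of points that these calls pass or return.

The *Littlestone dimension* of $\mathcal H$ is the largest depth of a complete binary tree, with nodes labeled by points, in which every root-to-leaf pattern of labels is realized by a hypothesis. It equals the optimal online mistake bound (Littlestone, 1988) and is at least the VC dimension.

### 2.2 Differential Privacy

An algorithm $A$ is $(\varepsilon,\delta)$-DP if
$$\Pr(A(S)\in E)\le e^\varepsilon\Pr(A(S')\in E)+\delta$$
for all events $E$ and all datasets $S,S'$ that differ in one record (Dwork et al., 2006). For a black-box learner we require this on each fixed instance.

Let $S,S'$ differ in at most $r$ records and let $\varphi$ take values in $[0,1]$. Integrating the definition over the level sets of $\varphi$ and iterating gives
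$$\mathbb E\varphi(A(S))\le e^{\varepsilon r}\big(\mathbb E\varphi(A(S'))+r\delta\big),\tag{1}$$
$$\mathbb E\varphi(A(S))\le \mathbb E\varphi(A(S'))+r(\varepsilon+\delta).\tag{2}$$
The second inequality uses $1-e^{-\varepsilon}\le\varepsilon$.

## 3 Proposed Method

### 3.1 Motivation: What an Oracle Call Reveals

Consider thresholds in an unknown order, with an oracle that returns the threshold at the largest positive example. Its answer identifies a training record. Calling it on $m$ of the $n$ examples lowers the exposure probability of each record to $m/n$, but some record is still exposed.

An additive leak of this size is harmless once every outcome has enough probability that does not depend on the data. We create that probability by hiding the answer in a random list. The private data are then used again to select from the list.

### 3.2 Proposed Framework: Hide, Then Select

**Algorithm 1.** The input is a dataset of size $n$, a subsample size $m\le n/2$ and a privacy level $\varepsilon$.

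1. Split the data into $S_1$ and $S_2$, of sizes $n_1=\lceil n/2\rceil$ and $n_2=\lfloor n/2\rfloor$. Set $B=\min\{N,\lceil 40Nm/(\varepsilon n_1)\rceil\}$.
2. Call $\mathsf{Opt}$ to minimize the error on a uniformly random $m$-element subsample of $S_1$. Let $j^*$ be the answer.
3. With probability $39/40$, draw a uniformly random set $\Lambda$ of $B$ names that contains $j^*$. Otherwise draw a uniformly random set $\Lambda$ of $B$ names.
4. Output $j\in\Lambda$ with probability proportional to $\exp(-\varepsilon\ell_j/2)$, where $\ell_j$ is the number of mistakes of $h_j$ on $S_2$.

Step 3 is a subset-selection mechanism, as used in local privacy (Ye and Barg, 2018). Step 4 is the exponential mechanism.

**Proposition 2 (Privacy).** *Algorithm 1 is $(\varepsilon,0)$-DP, even if $\mathsf{Opt}$ is replaced by an arbitrary procedure that returns a name.*

*Proof.* For a set $\lambda$ of $B$ names,
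$$\Pr(\Lambda=\lambda)=\binom NB^{-1}\left(\frac1{40}+\frac{39}{40}\cdot\frac NB\Pr(j^*\in\lambda)\right).$$
Changing one record of $S_1$ changes $\Pr(j^*\in\lambda)$ by at most $m/n_1$. If $B<N$, the displayed probability therefore changes by a factor of at most $1+40Nm/(Bn_1)\le e^\varepsilon$. If $B=N$, it does not change. A record of $S_2$ affects only Step 4, where it changes each weight and their sum by a factor of at most $e^{\varepsilon/2}$. ∎

## 4 Theoretical Analysis

Throughout, $\varepsilon\in(0,1]$ and $\alpha\in(0,1/8]$. The lower bounds use one further condition.

**Assumption 1 (Small additive term).** $\delta\le 1/(100n)$.

Some such condition is necessary, because Step 2 of Algorithm 1 is already $(0,2m/n)$-DP.

### 4.1 Upper Bound on the Number of Calls

**Theorem 3 (Upper bound).** *Let $\mathcal H$ have VC dimension at most $v\ge1$, and let $n\ge 50\ln(40N)/(\varepsilon\alpha)$. For a suitable $m=O(\alpha^{-1}\min\{\log N,\,v\log(1/\alpha)\})$, Algorithm 1 is $\alpha$-accurate and has cost*
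$$T=O\!\left(1+\frac{Nm}{\varepsilon n}\right).$$

Only one of these calls is to $\mathsf{Opt}$. The others evaluate names, all but one of them chosen at random. The next result shows that adaptive use of the oracle cannot do substantially better.

### 4.2 Lower Bound on the Number of Calls

**Theorem 4 (Lower bound).** *Let Assumption 1 hold and let $|X|\ge2LN^2$. Suppose a black-box learner is $(\varepsilon,\delta)$-DP and $\alpha$-accurate on every instance with $N$ hypotheses in one of the following settings.*

*(a) The class has VC dimension at most one, $\mathsf{Opt}$ is ordered, and all three oracles are available.*

*(b) The class has VC dimension at most one and Littlestone dimension at most two, and $\mathsf{Val}$ and $\mathsf{Opt}$ are available.*

*Then*
$$T\ge\frac{N}{100\lceil400\,\varepsilon\alpha n\rceil}.$$

**Proof sketch.** We hide $M\asymp\varepsilon\alpha n$ relevant hypotheses among the $N$ names and pair each with a point of the distribution. The oracles reveal a hypothesis only when given its point. Each point occurs so rarely in the sample that, by privacy, the predictor can use it or its hypothesis hardly more often than it could guess them. If $MT\ll N$, the predictor therefore uses no relevant pair except that of its own input. A relabeling then reverses the correct label without changing the prediction. □

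The condition on $X$ only prevents the learner from submitting a sizable part of the domain. For $N=2^k$ and $X=\{0,1\}^{4k}$, the theorem rules out every learner that runs in time polynomial in $k$, although the exponential mechanism needs only $O(k/(\varepsilon\alpha))$ examples.

### 4.3 Rate-optimality

For $50\ln(40N)\le\varepsilon\alpha n\le N$ and large domains, the optimal cost $T^*$ satisfies
$$\frac{N}{\varepsilon\alpha n}\lesssim T^*\lesssim\frac{N\log N}{\varepsilon\alpha n}.$$
For constant VC dimension and constant $\alpha$, the logarithm disappears. With $\varepsilon$ and $\alpha$ fixed, three regimes are worth separating.

- **Few examples.** If $n$ is polylogarithmic in $N$, then $T^*=\widetilde\Theta(N)$. Enumeration is essentially optimal.
- **Balanced resources.** The least possible value of $n+T$ is $\widetilde\Theta(\sqrt N)$. This is also the cost of online learning with an oracle.
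- **Few calls.** A polylogarithmic number of calls requires $n=\widetilde\Omega(N)$, an exponential increase in sample size.

### 4.4 Ordered Oracles and Littlestone Dimension

Setting (a) of Theorem 4 has an ordered oracle, and setting (b) has constant Littlestone dimension. No such lower bound can have both.

**Theorem 5 (Ordered oracles).** *For every $d\ge1$ and $\delta\in(0,1)$ there is a proper learner that is $(\varepsilon,\delta)$-DP and $\alpha$-accurate on every instance with an ordered $\mathsf{Opt}$ and Littlestone dimension at most $d$. Its parameters $n,T,L$ depend only on $d,\alpha,\varepsilon,\delta$.*

*Conversely, under Assumption 1, every black-box learner with these guarantees, proper or not, has $n>(2^{d-2}-1)/(400\varepsilon\alpha)$.*

**Proof sketch.** If the errors of the hypotheses filled an interval densely, we could split the class repeatedly and build a deep Littlestone tree. Hence the errors have a gap. The first hypothesis below the gap is returned by the oracle with probability bounded away from zero, so it can be identified privately. □

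### 4.5 Separations for Explicit Classes

The definition of Neel et al. (2019) also admits algorithms tailored to a given class. As they observe, an NP oracle can sample from the exponential mechanism. A separation against such algorithms therefore needs a hardness assumption.

Call a sequence of classes $(\mathcal H_k)$ *tractable* if:

- points and names are strings of length $\mathrm{poly}(k)$, and distinct names denote distinct functions;
- uniform polynomial-time algorithms recognize names and implement $\mathsf{Val}$, $\mathsf{Dual}$ and an ordered $\mathsf{Opt}$, on all inputs with rational weights.

Every tractable class admits private learning and private synthetic data from $\mathrm{poly}(k)$ records (Kasiviswanathan et al., 2011; Blum et al., 2013). For such a class, an oracle-efficient algorithm yields an ordinary polynomial-time algorithm. Security below is against polynomial-size circuits.

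**Assumption 2 (Used only for Theorem 6(b)).** There exist indistinguishability obfuscation, perfectly binding non-interactive commitments, and perfectly sound non-interactive witness-indistinguishable proofs for NP. Appendix B states their properties.

**Theorem 6 (Explicit separations).** *In both parts, $n=n(k)$ is an arbitrary polynomial, and "private" means $(1,1/(100n))$-DP.*

*(a) If one-way functions exist, there is a tractable class of VC dimension one for which no private polynomial-time algorithm does either of the following with probability $9/10$ on every dataset:*

- *output a name whose empirical error is within $1/2$ of the minimum;*
- *output synthetic data on which the mean of every hypothesis is preserved to within $1/2$.*

*(b) Under Assumption 2, there is a tractable class of VC dimension one with no private, polynomial-time, $1/8$-accurate learner. This holds even if the learner may output any polynomial-size randomized circuit.*

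The two tasks in part (a) are those defined by Neel et al. (2019). Part (b) shows that the separation is not an effect of how hypotheses are represented.

## 5 Discussion and Conclusion

Optimization oracles do not make private learning efficient in general. In the black-box model, the product of the sample size and the number of calls must be nearly linear in the size of the class. For explicit classes, the separation follows from one-way functions.

We have not characterized the classes that do have oracle-efficient private learners. Theorem 5 gives a qualitative answer for ordered oracles, but its upper bound is triply exponential in $d$ and its lower bound is singly exponential. Our lower bounds use deterministic tie-breaking, and we do not know whether an oracle that returns a uniformly random minimizer is enough. It also remains open whether Theorem 6(b) holds without obfuscation.

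# Supplementary Materials

## A Proofs

### A.1 Proof of Theorem 3

Let $m$ be the smaller of the two sample sizes in Lemma 7, with $\gamma=\alpha/8$. The condition on $n$ gives $m\le n/2$ and $n_2\ge24\ln(40N)/(\varepsilon\alpha)$. Each of the following events fails with probability at most $1/40$.

1. The oracle's answer satisfies $\mathrm{err}(h_{j^*})\le\alpha/8$. This is Lemma 7.
2. The list $\Lambda$ contains $j^*$.
3. Every hypothesis with error at most $\alpha/8$ has $\ell_j\le\alpha n_2/4$, and every hypothesis with error above $\alpha$ has $\ell_j\ge\alpha n_2/2$. By the Chernoff bound this fails with probability at most $Ne^{-\alpha n_2/24}$.

When all three hold, Step 4 selects a hypothesis with error above $\alpha$ with probability at most $Ne^{-\varepsilon\alpha n_2/8}\le1/40$. The total failure probability is at most $1/10$. The cost, including one evaluation of the output, is $B+2$. ∎

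### A.2 Proof of Theorem 4

Set $M=2\lceil400\varepsilon\alpha n\rceil$ and suppose that $T<N/(50M)$. Then $M<N/50$ and $T<N/100$.

**Step 1. The hard instances.** Fix distinct points $p_0,\dots,p_{N-1}$ and $q_1,\dots,q_M$ in $X$. We call the $q_s$ *markers*. Split $[M]$ into a lower and an upper half. Identifying hypotheses with subsets of $X$, put $g_0=\emptyset$ and $g_s=\{p_s\}$ for $s>M$. For $s\in[M]$ put
$$g_s=\begin{cases}\{p_1,\dots,p_s\}&\text{in setting (a)},\\ \{p_t: t\in[M]\text{ lies in the same half as }s\}\cup\{q_s\}&\text{in setting (b)}.\end{cases}$$

These sets are distinct. If two points lie in a common hypothesis, one of them belongs to every hypothesis that contains the other. The VC dimension is therefore one.

In setting (b), consider the online learner that predicts $0$ until its first mistake. That mistake identifies either the target or its half. In the second case, the learner predicts $1$ exactly on the points $p_t$ of that half, and it can err again only at the marker that identifies the target. So the Littlestone dimension is at most two.

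Say that a call *touches* the index $s$ if its input contains the name $s$ or the point $p_s$. We break ties as follows.

- $\mathsf{Opt}$ returns the smallest minimizer among $0$ and the touched indices. If none of these is a minimizer over the whole class, it returns the smallest minimizer overall.
- $\mathsf{Dual}$, in setting (a), returns $p_0$ if that point is a minimizer. Otherwise it returns the minimizer $p_s$ with the largest $s$. Every point other than the $p_s$ behaves like $p_0$, so this rule is exact.

**Step 2. Two properties of the oracles.** Calls that contain no marker satisfy the following.

- *Locality.* A returned name or point has index $0$ or a touched index.
- *Symmetry.* Suppose a call touches no index of $[M]$ other than $s$. Replacing $s$ by any $s'\in[M]$ throughout the input makes the same replacement in the answer.

We first check locality. In setting (a), an untouched $g_s$ agrees on the input with $g_{s-1}$ if $s\in[M]$, and with $g_0$ if $s>M$. The smallest minimizer overall is thus $0$ or touched. This also shows that $\mathsf{Opt}$ is ordered. For $\mathsf{Dual}$, an untouched $p_s$ has the same values as $p_{s+1}$ if $1\le s<M$, and the same values as $p_0$ if $s\ge M$. In setting (b), an untouched $g_s$ agrees on the input with $g_0$ or with a touched hypothesis from its own half.

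For symmetry, locality shows that each answer is determined by the values of the touched hypotheses on the touched points, together with the relative order of the touched indices. Neither changes when $s$ is replaced by $s'$.

**Step 3. Random relabeling.** Let $\omega$ consist of a uniformly random permutation of the names that fixes $0$, and an independent uniformly random permutation of $X$ that fixes $p_0$. Apply $\omega$ to the class and its oracles. We continue to describe calls in the original labels.

Fix $s\in[M]$. Consider a procedure obeying the bounds $T$ and $L$, whose input depends on $\omega$ only through the images of the points $p_t$ with $t\in[M]\setminus\{s\}$. We claim that
$$\Pr(\text{some call touches }s\text{ or contains a marker})\le\eta:=3T/N.\tag{3}$$

Reveal the original label of every name and point when it first appears. The answers are determined by these labels, so the unrevealed part of $\omega$ remains uniform. Until the event in (3) occurs, locality ensures that no oracle returns the name $s$, the point $p_s$ or a marker.

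A newly submitted name is therefore $s$ with conditional probability at most $1/(N-T)$. A newly submitted point is $p_s$ or a marker with conditional probability at most
$$\frac{M+1}{|X|-M-1-L}\le\frac1{LN}.$$
Summing over at most $T$ names and $L$ points proves (3).

**Step 4. The predictor rarely touches another index.** Let $P$ give mass $\theta=8\alpha/M$ to each of $p_1,\dots,p_M$ and the remaining mass to $p_0$. Label the points by $g_{M/2}$. In both settings, exactly the lower half receives label $1$.

Draw a sample $S$ from $P$, independently of $\omega$, and give its relabeled copy to the learner. Run the resulting predictor on the image of $p_{s_0}$, where $s_0$ is independent and uniform on $[M]$. A predictor with error at most $\alpha$ errs on this test point with probability at most $1/8$. Hence
$$\Pr(\text{correct})\ge\frac9{10}\cdot\frac78>0.78.\tag{4}$$

Let $F_s$ be the event that the *predictor's* run touches $s$ or submits a marker, and let $F=\bigcup_{s\in[M]\setminus\{s_0\}}F_s$. Let $r_s$ count the copies of $p_s$ in $S$.

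For fixed $\omega$ and $s_0$, the probability of $F_s$ is a $[0,1]$-valued function of the learner's output. Compare $S$ with the sample in which the $r_s$ copies are replaced by $(p_0,0)$. If $s\ne s_0$, then (3) applies to the learner on this sample followed by its predictor. Applying (1) and averaging over $\omega$ gives
$$\Pr(F_s\mid S,s_0)\le e^{\varepsilon r_s}(\eta+r_s\delta).$$

The count $r_s$ is binomial with parameters $n$ and $\theta$, and $\varepsilon n\theta\le1/100$. Since $e^\varepsilon-1\le2\varepsilon$,
$$\mathbb Ee^{\varepsilon r_s}\le e^{0.02}\le2,\qquad \mathbb E\big[r_se^{\varepsilon r_s}\big]\le n\theta e^{1.02}\le3n\theta.$$
Summing over $s$ and using $M\theta\le1$, we obtain
$$\Pr(F)\le2M\eta+3n\delta.\tag{5}$$

**Step 5. Outside $F$, the predictor is guessing.** Let $s_1=s_0\pm M/2$ be the partner of $s_0$ in the other half. Form $S^\circ$ by replacing all copies of $p_{s_0}$ and $p_{s_1}$ by $(p_0,0)$. Write $\Pr^\circ$ for the experiment in which the learner receives $S^\circ$. The expected number of replaced records is $2n\theta$, so (2) gives
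$$\Pr(\text{correct},F^c)\le{\Pr}^\circ(\text{correct},F^c)+0.02+n\delta.\tag{6}$$

In the new experiment, let $E$ be the event that $F$ does not occur and that the learner neither touches $s_0,s_1$ nor submits a marker. Consider the map that exchanges the images under $\omega$ of the names $s_0,s_1$, exchanges the images of $p_{s_0},p_{s_1}$, and makes $s_1$ the test index. It keeps $S$ and all coins fixed.

This map is a measure-preserving involution. It leaves the relabeled sample $S^\circ$ and the relabeled test point unchanged, and it reverses the correct label.

On $E$, every oracle answer is also unchanged. This follows by induction over the calls, using locality for the learner's calls and symmetry for the predictor's calls. The involution therefore preserves $E$ and, on $E$, preserves the prediction. So the prediction is correct on exactly half of $E$. Applying (3) to the learner, once for $s_0$ and once for $s_1$, gives
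$${\Pr}^\circ(\text{correct},F^c)\le\tfrac12+2\eta.\tag{7}$$

**Step 6. Conclusion.** Combine (5)–(7) and use $M\ge2$ and $n\delta\le0.01$:
$$\Pr(\text{correct})\le0.56+3M\eta=0.56+\frac{9MT}{N}<0.74.$$
This contradicts (4). ∎

### A.3 Proof of Theorem 5

Fix a realizable distribution $P$ and put $\kappa=(\alpha/32)^{2^d}$.

**Step 1. Separated errors force a balanced split.** We use an averaging argument of the kind that produces separating trees in Mendelson and Vershynin (2003). Let $\mathcal F$ consist of $\ell\ge2$ hypotheses whose errors differ pairwise by at least $\kappa$. For independent uniform $h,h'\in\mathcal F$ and a point $x$ drawn from $P$,
$$\Pr(h(x)\ne h'(x))\ge\mathbb E|\mathrm{err}(h)-\mathrm{err}(h')|\ge\kappa\,\frac{\ell^2-1}{3\ell}\ge\frac{\kappa\ell}4.$$
So at some $x$, the fraction $p$ of $\mathcal F$ that predicts $1$ satisfies $2p(1-p)\ge\kappa\ell/4$. Define $u(\mathcal F)=\kappa|\mathcal F|/8$. Both parts $\mathcal F'$ of the split at $x$ then satisfy $u(\mathcal F')\ge u(\mathcal F)^2$.

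**Step 2. The errors have a gap.** We claim that for some $a\in[0,\alpha/2]$, no hypothesis has error in $(a,a+\kappa)$. Otherwise, choose one such hypothesis for each of $a=0,2\kappa,4\kappa,\ldots$ up to $\alpha/2$. This gives a family with $\kappa$-separated errors and $u\ge\alpha/32$.

Split it recursively by Step 1. At depth $i\le d$, every part has $u\ge(\alpha/32)^{2^i}\ge\kappa$. It thus has at least eight members and can be split again. We obtain a Littlestone tree of depth $d+1$, a contradiction.

**Step 3. One answer is frequent.** Let $h^*$ be the first hypothesis in the oracle's order with error at most $a$. It exists by realizability. Every earlier hypothesis has error at least $a+\kappa$. Each of them therefore has error at least $\kappa$ under the distribution $P'$ obtained by conditioning $P$ on $h^*(x)=y$.

Draw $m=O(d\log(1/\kappa)/\kappa)$ examples. With probability at least $(1-\alpha/2)^m$, all are consistent with $h^*$. Given this event, they are independent draws from $P'$. By Lemma 7 they then exclude every earlier hypothesis with probability at least $1/2$.

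Thus $\mathsf{Opt}$ returns $h^*$ with probability at least $\rho=(1-\alpha/2)^m/2$. Lemma 8 now gives the required learner, because $m$ and $\rho$ depend only on $d$ and $\alpha$.

**Step 4. The converse.** The class of setting (a) in Section A.2 has Littlestone dimension at most $\log_2(M+1)+1$. Indeed, the halving algorithm handles $p_1,\dots,p_M$, and at most one mistake is needed elsewhere.

If $M+1\le2^{d-1}$, this dimension is at most $d$. Section A.2 then gives $T\ge N/(50M)$ for every $N$, on a large enough domain. This is impossible when $T$ does not depend on $N$. Hence $2\lceil400\varepsilon\alpha n\rceil\ge2^{d-1}$, which gives the stated bound. ∎

### A.4 Proof of Theorem 6

**Step 1. Unions of chains are tractable.** Let the domain consist of pairs $(\tau,z)$ of strings of fixed polynomial lengths, and one extra point $x_0$. We call $\tau$ the *tag*. Suppose that some of the pairs are declared *valid*, and that the valid points with each tag carry a total order $\preceq$. Suppose also that validity and order are decidable in polynomial time.

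For each valid point $x$, let $h_x$ be the indicator of the valid points $x'\preceq x$ with the same tag. The class consists of these functions and the zero function. They are distinct, and no two points are shattered.

On a list of points, $h_x$ agrees with $h_{x'}$, where $x'$ is the largest listed point with $x'\preceq x$. If there is no such point, it agrees with zero. So $\mathsf{Opt}$ need only try zero and the listed valid points. Preferring zero, then smaller tags, then earlier points makes it ordered.

Likewise, on a list of hypotheses, a point behaves like the smallest listed name at or above it, or like $x_0$. So $\mathsf{Dual}$ need only try $x_0$ and the listed names. The class is tractable.

**Step 2. Proof of (a).** Take a strongly unforgeable signature scheme. Declare $(\tau,z)$ valid if $z$ is a message–signature pair accepted under the verification key $\tau$. Order the valid points of each tag lexicographically.

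Generate a key $\tau$ and sign the messages $1,\dots,n$, obtaining valid points $x_1,\dots,x_n$. For the learning task, label them all $1$. If $x$ is the largest of them, then $h_x$ equals $1$ on the entire dataset. In either task, a successful output must therefore be or contain a valid point with tag $\tau$. Let $\hat x$ be the first such point in the output.

If $\hat x\notin\{x_1,\dots,x_n\}$, it is a forgery, so this has negligible probability. If the input record $x_i$ is replaced by $x_0$, then outputting $\hat x=x_i$ is also a forgery. By privacy, on the original dataset,
$$\Pr(\hat x=x_i)\le e\cdot\mathrm{negl}+\frac1{100n}.$$
Summing over $i$, the success probability is at most $0.01+\mathrm{negl}$. This proves (a).

**Step 3. Decoders for (b).** Identify $\{0,1\}^k$ with integers, called *positions*. A *decoder* is a circuit $D$, of a fixed polynomial size, that maps strings $z=(a,b,t)$ to positions or to a symbol $\bot$ below all positions. Its *comparator* $C_D(z,z')$ tests whether $(D(z),z)\le(D(z'),z')$ lexicographically. Every comparator is a total order. We pad all comparators to the same size.

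Following the punctured-programs technique of Sahai and Waters (2014), take independent puncturable pseudorandom functions $F_1,F_2,F_3$ and define
$$a_j=\mathrm{Com}(j;F_1(j)),\quad b_j=F_2(a_j)\oplus j,\quad t_j=F_3(j),\quad\gamma_j=\mathrm{Com}(0;t_j).$$
The codeword of position $j$ is $c_j=(a_j,b_j,t_j)$. The *honest decoder* computes $j=b\oplus F_2(a)$. It returns $j$ if $a=a_j$ and $\mathrm{Com}(0;t)=\gamma_j$, and returns $\bot$ otherwise.

A *table decoder* for $U=\{u,u+1\}$ stores two rows $(a^i,b^i,\gamma^i,j^i)$, $i=1,2$, with $\{j^1,j^2\}=U$. It also stores keys for $F_1,F_3$ punctured at $U$, and a key for $F_2$ punctured at $\{a^1,a^2\}$. It works as follows.

- If $a\in\{a^1,a^2\}$, it takes the first row with $a^i=a$. It returns $j^i$ if $b=b^i$ and $\mathrm{Com}(0;t)=\gamma^i$, and returns $\bot$ otherwise.
- For any other $a$, it computes $j=b\oplus F_2(a)$. It returns $\bot$ if $j\in U$, and otherwise proceeds as the honest decoder does.

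Call a pair $(D,D')$ *certified* in the following three cases.

1. $D=D'$.
2. $D$ is honest, and $D'$ is a table decoder derived from the same keys, with rows $(a_j,b_j,\gamma_j,j)$ for $j\in U$.
3. Both are table decoders, they differ only by exchanging $j^1$ and $j^2$, and $\gamma^2$ is a commitment to $1$.

In each case $C_D$ and $C_{D'}$ compute the same function. In case 2, perfect binding makes the $a_j$ distinct, so the decoders themselves agree. In case 3, the second row never accepts. Each decoder then outputs only one of the adjacent positions $u,u+1$, on the same set of strings, and the choice affects no comparison.

Being certified is an NP property. A witness consists of the keys and tables and, in case 3, the opening of $\gamma^2$.

**Step 4. Tags that certify an order.** A tag is a tuple $\tau=(O_1,O_2,O_3,\pi)$. Declare $(\tau,z)$ valid if $\pi$ is an accepted proof that two of the $O_i$ are obfuscations of $C_D$ and $C_{D'}$ for some certified pair. Compare points with this tag by the majority vote of $O_1,O_2,O_3$.

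By perfect soundness and correctness, the vote is a total order for every accepted tag, however it was generated. Step 1 therefore gives a tractable class.

Let $\mathrm{Tag}(D)$ consist of three independent obfuscations of $C_D$ and a proof whose witness uses the first two. If $(D,D')$ is certified, then $\mathrm{Tag}(D)$ and $\mathrm{Tag}(D')$ are computationally indistinguishable. To see this, make the following changes in turn:

1. Switch $O_3$ to an obfuscation of $C_{D'}$, then switch the witness to $(O_1,O_3)$.
2. Switch $O_2$ in the same way, then switch the witness to $(O_2,O_3)$.
3. Switch $O_1$ in the same way, then switch the witness to $(O_1,O_2)$.

Each obfuscation is changed while the witness does not use its coins, so security of obfuscation applies. Each change of witness is covered by witness indistinguishability.

**Step 5. Codewords reveal only their order.** Let $D$ be honest with random keys, and let $\tau=\mathrm{Tag}(D)$. We show that $c_u$ and $c_{u+1}$ are indistinguishable, given $\tau$ and polynomially many codewords at fixed positions outside $U$.

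Let $j^1\in U$ be the position whose codeword is shown, and let $j^2$ be the other. Make the following changes, both in the table and in the shown codeword.

1. Generate the tag from the table decoder whose first row is that of $j^1$. This is a certified change of type 2.
2. Replace $F_2(a^1)$ and $F_2(a^2)$ by uniform strings. The strings $b^1,b^2$ become uniform.
3. Replace the values of $F_1$ and $F_3$ on $U$ by uniform strings.
4. Replace $a^1,a^2,\gamma^2$ by fresh commitments to $u$, $u+1$ and $1$, respectively.

After the first change, the tag is generated from the table decoder alone. The other codewords can be computed from the punctured keys, since binding gives $a_j\notin\{a^1,a^2\}$ for $j\notin U$. Security of punctured keys thus justifies changes 2 and 3. Hiding justifies change 4, because the coins of these three commitments are used nowhere else.

The final experiment depends on the choice of $j^1$ only through the two position entries of the table. Exchanging them is a certified change of type 3. This proves the claim.

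Any two increasing sequences of equal length in $[J]$, where $J=\mathrm{poly}(k)$, are connected by polynomially many moves of one entry to an adjacent unused position. Their sequences of codewords are therefore indistinguishable given $\tau$.

**Step 6. A private predictor is nearly constant on average.** Suppose a learner as in (b) exists. Put $R=200n^2$, $w=10^6R^2$ and $J=Rw$, and divide $[J]$ into $R$ consecutive bins of width $w$. Let $P$ be uniform on the points $(\tau,c_j)$ for $j\in[J]$, with label $1$ exactly when $j\le J/2$. This distribution is realized by $h_{(\tau,c_{J/2})}$.

With probability at least $1-3\binom n2/R\ge0.99$, no two sample positions lie in the same bin or in adjacent bins. Fix such positions. Let $f(j)$ be the probability that the output predictor returns $1$ on $(\tau,c_j)$, and let $f(I)$ be its average over a bin $I$. Expectations below are over the keys, the tag and the learner's coins.

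Let $I,I'$ be distinct bins with no input position in or between them. For distinct $j,j'\in I\cup I'$, the number $\mathbb E[f(j)f(j')]$ is the acceptance probability of an efficient test that is symmetric in $c_j$ and $c_{j'}$. By Step 5, all these numbers agree up to $\mathrm{negl}$. Expanding the square and bounding the diagonal terms by one gives
$$\mathbb E\big(f(I)-f(I')\big)^2\le2/w+\mathrm{negl}.\tag{8}$$

List the bins that contain no sample position. Two consecutive bins in this list have at most one sample position between them. If there is one, replace its record by $(x_0,0)$, so that (8) applies. For fixed keys and tag, $|f(I)-f(I')|$ is a $[0,1]$-valued function of the learner's output. Inequality (1) then gives, on the original sample,
$$\mathbb E|f(I)-f(I')|\le e\sqrt{2/w+\mathrm{negl}}+\frac1{100n}.$$

At most $n$ pairs need this replacement. The largest difference $\Delta$ between the averages of two listed bins thus satisfies, for large $k$,
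$$\mathbb E\Delta\le eR\sqrt{2/w+\mathrm{negl}}+0.01\le0.02.$$

Pair each bin in the lower half with one in the upper half. At most $n$ of the $R/2$ pairs contain a sample position, so the error of the predictor is at least $\frac12(1-\Delta-2n/R)$. Averaging over the sample positions, its expected error is at least $0.99\cdot\frac12\cdot0.97>0.48$.

A $1/8$-accurate learner has expected error at most $1/8+1/10$. This contradiction proves (b). ∎

## B Supporting Lemmas

**Lemma 7 (Blumer et al., 1989).** *Let $P$ be realizable by a class of $N$ hypotheses with VC dimension at most $v\ge1$, and let $\gamma\le1/2$. For a universal constant $C$, either $\lceil\ln(40N)/\gamma\rceil$ or $\lceil Cv\ln(1/\gamma)/\gamma\rceil$ examples suffice for the following to hold with probability at least $39/40$: every consistent hypothesis has error less than $\gamma$.*

**Lemma 8 (Bun, Livni and Moran, 2020).** *Suppose an algorithm $G$ uses $m$ examples and, for every realizable $P$, returns some fixed hypothesis of error at most $\alpha/2$ with probability at least $\rho$. Then there is an $(\varepsilon,\delta)$-DP, $\alpha$-accurate learner with*
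$$n=O\!\left(\frac{m\log(2/(\rho\delta))}{\rho\varepsilon}+\frac{\log(2/\rho)}{\alpha\varepsilon}\right).$$
*It runs $G$ on disjoint batches, applies a private histogram to the outputs, and selects among $O(1/\rho)$ frequent outputs by the exponential mechanism.*

**Cryptographic primitives.** One-way functions imply the first two primitives below (Goldreich, 2004; Sahai and Waters, 2014). The other three make up Assumption 2, which itself implies one-way functions.

- A *strongly unforgeable signature scheme* has deterministic verification that accepts all honestly generated signatures. An efficient adversary with access to signing produces a new accepted message–signature pair with only negligible probability.
- A *puncturable pseudorandom function* has, for every key and every set of two inputs, an efficiently computable punctured key that evaluates the function on all other inputs. For a set chosen independently of the key, the two omitted values are indistinguishable from uniform given the punctured key.
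- A *perfectly binding commitment* satisfies $\mathrm{Com}(j;r)\ne\mathrm{Com}(j';r')$ for all $j\ne j'$ and all coins $r,r'$. With uniform coins, commitments to any two messages are indistinguishable.
- An *indistinguishability obfuscator* preserves the function of a circuit for every choice of coins. Its outputs on equivalent circuits of equal size are indistinguishable.
- A *perfectly sound non-interactive witness-indistinguishable proof* needs no setup. Its deterministic polynomial-time verifier accepts every honest proof and no proof of a false statement. Proofs made from two witnesses of the same statement are indistinguishable.
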